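# The Theorem of Zador for Minimax Quantization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partition of $\mathbb R^d$ into $n$ cells is judged by its largest loss of information over a class of convex functions. For compactly supported distributions, and classes generated by a nondegenerate compact convex family of payoff sets, we prove that $n^{2/d}$ times the minimax loss converges, and we identify the limit. If the distribution is not singular, ignorance of the information function costs an asymptotic factor which depends on $d$ alone. It is $3$ for $d=1$, it is $14/5$ for $d=2$, and it tends to $2$ as $d\to\infty$. In this case we also find the limit distribution of the prototypes. For Lipschitz classes the limit of the loss is explicit, and a moment of order greater than one can replace compact support. The Le Cam deficiency of the best $n$-valued statistic, in an experiment with finitely many parameters, is a further special case.

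*AMS subject classifications.* Primary 60D05; secondary 62B15, 62H30, 52A41.

*Key words and phrases.* Quantization error, Theorem of Zador, minimax partition, deficiency, Monge–Ampère equation.

## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$, $X$ the identity, and $\mathcal B$ a finite Borel partition. Replacing $X$ by the mean of its cell, the prototype, loses the amount

$$\Delta(f,\mathcal B,P)=\int f\,dP-\int f(\mathbb E(X\mid\mathcal B))\,dP$$

of information, as measured by a convex function $f$. Let $\Delta_n(f,P)$ be the infimum over partitions with at most $n$ cells. Zador [24] found its asymptotic behavior for $f=\|\cdot\|^2$; see [9]. Pötzelberger [20] extended the theorem to smooth information functions and regular supports. Later treatments are due to Liu and Belkin [15] and to Boutoille and Pagès [3]. By [3, Theorem 4.1], if $P$ has compact support, $f\in C^2(\mathbb R^d)$ and $f''>0$, then

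$$\lim_{n\to\infty}n^{2/d}\Delta_n(f,P)=\frac{C_{\mathcal L}(d)}2\,\Phi(f,p)^{1+2/d},\qquad \Phi(f,p)=\int(\det f'')^{\frac1{d+2}}\,p^{\frac d{d+2}}\,dx. \tag{1}$$

Here $p$ is the density of the absolutely continuous part of $P$, and $C_{\mathcal L}(d)$ is Zador's constant.

In these results the partition is adapted to $f$. The same is true of the bound of Kartowsky and Tal [12] for mutual information. But a convex function is the value of a decision problem, and data are often compressed before that problem is known. We therefore study

$$\Delta_n(\mathcal F,P)=\inf_{|\mathcal B|\le n}\ \sup_{f\in\mathcal F}\ \Delta(f,\mathcal B,P)$$

for classes $\mathcal F$ of convex functions. A related question, on one codebook for all quadratic distortions in high dimension, is treated in [11].

Taking the supremum in (1) gives the wrong answer. The function is now chosen after the partition, and it can concentrate its curvature near the prototypes. It can also concentrate curvature on the faces of a grid. This obstructs the usual proof, which treats the cubes of a grid separately. We prove the following results.

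1. If $P$ has compact support and $\mathcal F$ satisfies Assumption A of section 3, then
$$\lim_{n\to\infty}n^{2/d}\Delta_n(\mathcal F,P)=\kappa_d\max_{f\in\mathcal F}\Phi(f,p)^{1+2/d},$$
with a new constant $\kappa_d$. If $P$ is not singular, the ratio of $\Delta_n(\mathcal F,P)$ to $\sup_{f\in\mathcal F}\Delta_n(f,P)$ tends to $2\kappa_d/C_{\mathcal L}(d)$. This number is always at least $2$. It equals $3$ for $d=1$ and $14/5$ for $d=2$, and it tends to $2$ as $d\to\infty$.

2. For the convex functions with gradients in a convex body $K$, the limit is
$$\kappa_d\,|K|^{1/d}\Big(\int p^{d/(d+1)}dx\Big)^{1+1/d}.$$
This holds whenever $P$ has a moment of order greater than one.

3. For an experiment with $d+1$ parameters, $n^{2/d}$ times the least deficiency of an $n$-valued statistic converges. The limit is positive exactly when the law of the likelihood vector is not singular.

4. In the setting of 1., with $P$ not singular, the prototypes of all asymptotically minimax partitions have the same limit distribution. For the classes in 2. its density is proportional to $p^{d/(d+1)}$.

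We do not determine $\kappa_d$ for fixed $d\ge3$. For singular $P$ we show only that the limit is zero.

**Notation.** $\mathcal L$ is Lebesgue measure, $|E|=\mathcal L(E)$, and $|\nu|$ is the mass of a measure $\nu$. We write $A:B=\operatorname{tr}(AB)$ for symmetric matrices. For convex $f$, $D^2f$ is the distributional Hessian, a measure with positive semidefinite values, and $f''$ is the density of its absolutely continuous part. Constants $C$ may change from line to line. If $\nu$ has mean $m(\nu)$, put

$$J(f,\nu)=\int f\,d\nu-|\nu|f(m(\nu))=\min\Big\{\int(f-\ell)\,d\nu:\ \ell\text{ affine},\ \ell\le f\Big\}. \tag{2}$$

A *splitting* of $\mu$ is a decomposition $\mu=\nu_1+\dots+\nu_n$ into nonnegative measures, that is, a randomized partition. Its loss is $\sum_i J(f,\nu_i)$. We define $D_n(\mathcal F,\mu)$ like $\Delta_n(\mathcal F,\mu)$, with splittings in place of partitions.

Section 2 introduces $\kappa_d$. Section 3 contains the limit theorem, section 4 its two main special cases, and section 5 the result on prototypes. The lemmas are proved in section 6, independently of the theorems.

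## 2 The minimax quantization constant

A *pattern* consists of a lattice $\Lambda$ of determinant one and bounded Borel sets $B_1,\dots,B_N$ of positive measure whose $\Lambda$-translates partition $\mathbb R^d$ up to null sets. For $H\ge0$, let $\mathcal G_\Lambda(H)$ be the set of convex $g$ such that $g(x)-x^\top Hx/2$ is $\Lambda$-periodic. Put

$$L(g)=\sum_{i=1}^NJ(g,\mathcal L_{|B_i}),\qquad \sigma(H)=\sup_{g\in\mathcal G_\Lambda(H)}L(g),\qquad \kappa_d=\inf_{\text{patterns}}N^{2/d}\sigma(I).$$

The members of $\mathcal G_\Lambda(H)$ with $g(0)=0$ have prescribed values on $\Lambda$. By convexity they are uniformly Lipschitz on bounded sets, and they form a compact set under locally uniform convergence. In particular $\sigma$ is finite.

**THEOREM 1.** *For all $d$, $C_{\mathcal L}(d)\le\kappa_d<\infty$. Moreover,*

$$\kappa_1=\frac18,\qquad \kappa_2=\frac7{18\sqrt3},\qquad \lim_{d\to\infty}\frac{\kappa_d}{C_{\mathcal L}(d)}=1.$$

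The proof combines the Voronoi error with the Delaunay error. The latter is known from inscribed polytopes [10], [16] and from dual quantization [19]. We use three facts from [9]. First, $C_{\mathcal L}(1)=1/12$. Second, $C_{\mathcal L}(2)=5/(18\sqrt3)$, the value for the hexagonal lattice. Third, $C_{\mathcal L}(d)\ge\frac d{d+2}v_d^{-2/d}$, where $v_d$ is the volume of the unit ball.

PROOF. Given a pattern, let $\Gamma$ consist of the $\Lambda$-translates of the means of the $B_i$. Define

$$w(x)=\sup_{c\in\mathbb R^d}\big(\operatorname{dist}(c,\Gamma)^2-\|x-c\|^2\big),\qquad g_\Gamma(x)=\tfrac12(\|x\|^2+w(x)).$$

Then $g_\Gamma$ is a supremum of affine functions and belongs to $\mathcal G_\Lambda(I)$. Every affine function has the form $(\|x\|^2-\|x-c\|^2+t)/2$. Hence $g_\Gamma$ is the largest convex function which is at most $\|x\|^2/2$ on $\Gamma$. We have $w=0$ on $\Gamma$ and $w\ge\operatorname{dist}(\cdot,\Gamma)^2$. Therefore

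$$\sigma(I)\ge L(g_\Gamma)\ge\frac12\int_{\mathbb R^d/\Lambda}\big(\operatorname{dist}(x,\Gamma)^2+w(x)\big)dx. \tag{3}$$

Using small homothetic copies of $\Gamma$ to quantize the unit cube shows that $\int_{\mathbb R^d/\Lambda}\operatorname{dist}(x,\Gamma)^2dx\ge C_{\mathcal L}(d)N^{-2/d}$. Thus $\kappa_d\ge C_{\mathcal L}(d)$.

If $N=1$ and $B_1$ is the Voronoi cell of $\Lambda$, equality holds throughout (3). Indeed, $g\le g_\Lambda$ for every $g\in\mathcal G_\Lambda(I)$ with $g(0)=0$. Consequently $\kappa_d\le R^2$, where $R$ is the covering radius of $\Lambda$. Rogers [21] provides lattices with $v_dR^d=e^{o(d)}$. This proves the assertion for $d\to\infty$.

For $d\le2$, $g_\Gamma$ interpolates $\|x\|^2/2$ linearly on a periodic Delaunay triangulation of $\Gamma$. If $d=1$, a gap of length $l$ contributes $l^3/6$ to $\int w$, so that $\int w\ge1/(6N^2)$. If $d=2$, a triangle with area $t$ and sides $a,b,c$ contributes

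$$t(a^2+b^2+c^2)/12\ge t^2/\sqrt3.$$

There are at most $2N$ triangles per period, so that $\int w\ge1/(2\sqrt3N)$. Now (3) shows that $\kappa_1$ and $\kappa_2$ are at least the stated values. The Voronoi cells of $\mathbb Z$ and of the hexagonal lattice attain them. □

## 3 Asymptotics of the minimax error

An action in a decision problem is identified with its payoff, an affine function on $\mathbb R^d$. A class of decision problems is specified by the sets of payoffs which are allowed.

**ASSUMPTION A.** *$\mathcal K$ is a family of nonempty compact convex sets of affine functions. It is compact in the Hausdorff metric and closed under convex Minkowski combinations, and one of its members has $0$ as an interior point. $\mathcal F$ consists of all functions $\max_{\ell\in A}\ell$, where $A$ is a nonempty compact subset of some $K\in\mathcal K$.*

Such a class is convex, uniformly Lipschitz, and compact under locally uniform convergence. Write $\Phi(\mathcal F,p)=\sup_{f\in\mathcal F}\Phi(f,p)$. For compactly supported $p$ the supremum is finite and attained (Lemma 3).

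**THEOREM 2.** *Let $\mathcal F$ satisfy Assumption A. Let $P$ have compact support, and let $p$ be the density of its absolutely continuous part. Then*

$$\lim_{n\to\infty}n^{2/d}\Delta_n(\mathcal F,P)=\kappa_d\,\Phi(\mathcal F,p)^{1+2/d}, \tag{4}$$

$$\lim_{n\to\infty}n^{2/d}\sup_{f\in\mathcal F}\Delta_n(f,P)=\frac{C_{\mathcal L}(d)}2\,\Phi(\mathcal F,p)^{1+2/d}. \tag{5}$$

*The limits are positive if and only if $P$ is not singular.*

Fix a closed ball $\Omega$ whose interior contains the support of $P$. For $u\in C^2(\Omega)$, let $\gamma(u)$ be the infimum of those $t>0$ for which, for some $K\in\mathcal K$, all tangent affine functions of $u$ at points of $\Omega$ lie in $tK$. By Assumption A, $\gamma$ is sublinear and

$$0\le\gamma(u)\le C\max_\Omega(|u|+\|u'\|). \tag{6}$$

If $u$ is convex and $t$ is as above, then $u/t$ agrees on $\Omega$ with a member of $\mathcal F$. Applied to $\|x\|^2$, this shows that $\Phi(\mathcal F,p)>0$ unless $p=0$ a.e.

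Let $f\in\mathcal F$ arise from $K$, and let $f_j$ be its mollification at scale $1/j$ plus $\|x\|^2/j$. The tangents of a mollification are averages of translated tangents of $f$. Thus the tangents of $f_j$ on $\Omega$ lie within distance $o(1)$ of $K$, and

$$\limsup_j\gamma(f_j)\le1,\qquad f_j''>0,\qquad f_j''\to f''\ \text{ a.e.} \tag{7}$$

The lower bound in (4) comes from the following statement, which is used again in section 5.

**PROPOSITION 1.** *Let the assumptions of Theorem 2 hold. For $n$ in an infinite set, let $\mathcal B_n$ be a partition with at most $n$ cells, and let $Q_n=n^{-1}\sum_i\delta_{m_i}$, where the $m_i$ are the prototypes of its cells of positive probability. Suppose that*

$$\lambda_n:=n^{2/d}\sup_{f\in\mathcal F}\Delta(f,\mathcal B_n,P)\to\lambda<\infty$$

*and that $Q_n\to Q$ weakly. Let $q$ be the density of the absolutely continuous part of $Q$. Then $q>0$ a.e. on $\{p>0\}$, and for every $f\in\mathcal F$,*

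$$\lambda\ge\kappa_d\int_{\{p>0\}}p\,q^{-2/d}(\det f'')^{1/d}dx\ge\kappa_d\,\Phi(f,p)^{1+2/d}. \tag{8}$$

The proof represents the loss by a matrix-valued measure; compare the second order duality in [2]. It then uses a blow-up in the manner of Fonseca and Müller [8].

PROOF. *Step 1: duality.* Let $Y=\mathbb E(X\mid\mathcal B_n)$. Define a positive semidefinite matrix measure on $\Omega$ by

$$S_n=n^{2/d}\,\mathbb E\int_0^1(1-t)(X-Y)(X-Y)^\top\delta_{Y+t(X-Y)}\,dt.$$

By Taylor's formula, every convex $u\in C^2(\Omega)$ satisfies

$$\int u'':dS_n=n^{2/d}\Delta(u,\mathcal B_n,P)\le\lambda_n\gamma(u). \tag{9}$$

For continuous symmetric matrix fields $H$ on $\Omega$, put

$$\Theta(H)=\inf\Big\{\lambda_n\gamma(u)-\int(u''-H):dS_n\ \Big|\ u\in C^2(\Omega),\ u''\ge H\Big\}.$$

The set of admissible $u$ is nonempty. The functional $\Theta$ is sublinear, and $\Theta(0)=0$ by (9), so it is finite. The Hahn–Banach theorem gives a linear functional $M_n\le\Theta$. Taking $u=0$ when $H\le0$ shows that $M_n-S_n$ is positive. Thus $M_n$ is a matrix measure. Taking $H=u''$, we obtain

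$$M_n\ge S_n,\qquad \int u'':dM_n\le\lambda_n\gamma(u)\quad\text{for all }u\in C^2(\Omega). \tag{10}$$

The gain over (9) is that $u$ need not be convex. Apply (10) to $\pm u$ and use (6). The Hahn–Banach and Riesz theorems yield nonnegative measures $\omega_n$ of uniformly bounded mass such that

$$\Big|\int u'':dM_n\Big|\le\int(|u|+\|u'\|)\,d\omega_n. \tag{11}$$

The choice $u=\|x\|^2$ in (10) bounds the masses of $M_n$, and it gives $\mathbb E\|X-Y\|^2\to0$. Along a subsequence, $M_n\to M$ and $\omega_n\to\omega$ weakly. Let $M(x)$ be the density of the absolutely continuous part of $M$.

We shall show that for almost every $x$ with $p(x)>0$,

$$q(x)^{2/d}\,H:M(x)\ge\kappa_d\,p(x)(\det H)^{1/d}\quad\text{for all }H\ge0. \tag{12}$$

Take for $x$ a Lebesgue point of the densities of $P,Q,M,\omega$ at which their singular parts have density zero. These conditions, the inequality $M_n\ge S_n$ and, up to a constant, (11) are preserved by affine maps of determinant one. By homogeneity and continuity in $H$, it suffices to treat $x=0$ and $H=I$.

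*Step 2: blow-up.* Let $W=[0,1]^d$ and $W_\eta=[\eta,1-\eta]^d$, with $0<\eta<1/4$. Choose a smooth $\varphi$, supported in the interior of $W$, with $0\le\varphi\le1$ and $\varphi=1$ on $W_\eta$.

Let $r_k\to0$. The $k$-th *rescaling* of a measure is $r_k^{-d}$ times its image under $x\mapsto x/r_k$. Choose $n_k$ increasing so fast that the following hold.

(a) $N_k:=n_kr_k^d\to\infty$, and at most $(q(0)+o(1))N_k$ prototypes lie in $r_kW$.

(b) The rescalings $\tilde M_k$ of $M_{n_k}$ converge vaguely to $M(0)\mathcal L$.

(c) $\omega_{n_k}(r_kW)=O(r_k^d)$ and $P(\|X-Y\|>\eta r_k)=o(r_k^d)$.

Let $\mathcal G$ be the set of smooth $g\in\mathcal G_{\mathbb Z^d}(I)$ with $g(0)=0$. We claim that

$$\limsup_k\ \sup_{g\in\mathcal G}\int\varphi\,g'':d\tilde M_k\le\operatorname{tr}M(0). \tag{13}$$

Write $(\varphi g)''=\varphi g''+R_g$, where $R_g=g\varphi''+\varphi'g'^\top+g'\varphi'^\top$. Apply (11) to $u(x)=r_k^2(\varphi g)(x/r_k)$. By (c), uniformly on $\mathcal G$,

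$$\int\varphi g'':d\tilde M_k=-\int R_g:d\tilde M_k+O(r_k).$$

Let $g_k\in\mathcal G$ be any sequence. We may assume that it converges locally uniformly to some $g\in\mathcal G_{\mathbb Z^d}(I)$. By convexity, $g_k'(x_k)\to g'(x)$ whenever $x_k\to x$ and $g$ is differentiable at $x$. The fields $R_{g_k}$ are uniformly bounded and supported in $\operatorname{supp}\varphi$, and the limit in (b) is absolutely continuous. Apply the extended continuous mapping theorem [1, Theorem 5.5] to the nonnegative measures $e^\top\tilde M_ke$ and polarize. This gives

$$-\int R_{g_k}:d\tilde M_k\ \longrightarrow\ -\int R_g:M(0)\,dx=\int\varphi\,M(0):dD^2g.$$

The measure $D^2g$ is periodic, with mass $I$ on $[0,1)^d$. So the last integral is at most $\operatorname{tr}M(0)$, and (13) follows.

*Step 3: construction of a pattern.* For each cell of $\mathcal B_{n_k}$ with prototype $m_i\in r_kW_\eta$, restrict $P/p(0)$ to the part of the cell in $r_kW_{2\eta}$. Let $\nu_i$ be the rescaling of this measure. In (2), use the tangent of $g\in\mathcal G$ at $m_i/r_k$. All segments in Taylor's formula lie in $W_\eta$, and $S_n\le M_n$. Hence

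$$\sum_iJ(g,\nu_i)\le\frac{N_k^{-2/d}}{p(0)}\int\varphi g'':d\tilde M_k\le N_k^{-2/d}\Big(\frac{\operatorname{tr}M(0)}{p(0)}+o(1)\Big).$$

By mollification, the final bound holds uniformly on $\mathcal G_{\mathbb Z^d}(I)$.

By (c) and the choice of the point, $\sum_i\nu_i$ converges in total variation to $\mathcal L_{|W_{2\eta}}$. Thus $(\mathcal L_{|W}-\sum_i\nu_i)_+$ has mass at most $4d\eta+o(1)$. Fix $\theta>0$. By Lemma 2, this measure can be split into $\lceil\theta N_k\rceil$ parts with loss at most $C(\eta+o(1))(\theta N_k)^{-2/d}$ for all $g\in\mathcal G_{\mathbb Z^d}(I)$. Here $C$ depends only on $d$.

Lemma 1 turns all these measures into a partition of $W$, with no more parts and no greater loss. This partition is a pattern for $\mathbb Z^d$. Therefore

$$\kappa_d\le(q(0)+\theta)^{2/d}\Big(\frac{\operatorname{tr}M(0)}{p(0)}+C\eta\theta^{-2/d}\Big).$$

Let $\eta\to0$ and then $\theta\to0$. This proves (12). It also shows that $q(0)>0$, because $\kappa_d>0$.

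*Step 4: integration.* By (10), $\int f_j'':dM\le\lambda\gamma(f_j)$. Fatou's lemma and (7) give $\int f''(x):M(x)\,dx\le\lambda$. Together with (12), this is the first inequality in (8). The second is Hölder's inequality, since $\int q\,dx\le1$. □

PROOF of THEOREM 2. Proposition 1, applied along subsequences, gives the lower bound in (4). The lower bound in (5) follows from (1) applied to $f_j$, from (7), and from Fatou's lemma. We turn to the upper bounds.

*Step 1: a linear majorant.* Fix $\eta>0$ and a pattern with $N^{2/d}\sigma(I)\le\kappa_d+\eta$. The function $\sigma$ is superadditive and positively homogeneous, hence concave. A supergradient $M_0$ at $I$ satisfies

$$\sigma(H)\le M_0:H\quad(H\ge0),\qquad \operatorname{tr}M_0=\sigma(I). \tag{14}$$

It is positive definite, since $\sigma(H)\ge L(x^\top Hx/2)>0$ for $H\ge0$, $H\ne0$. By the inequality of arithmetic and geometric means,

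$$N(\det M_0)^{1/2}\le\big((\kappa_d+\eta)/d\big)^{d/2}. \tag{15}$$

*Step 2: averaging.* Let $\varphi\ge0$ be smooth with compact support, $T$ an invertible matrix, and $h>0$. Consider the measures

$$\varphi(hTk)\,\mathcal L_{|hT(k+B_i)},\qquad k\in\Lambda,\ i\le N. \tag{16}$$

Their total loss for $f$ is $h^2L(g_{f,h})$, where

$$g_{f,h}(x)=h^{d-2}|\det T|\sum_{k\in\Lambda}\varphi(hTk)\,f(hT(k+x)).$$

We claim that, uniformly in $f\in\mathcal F$ as $h\to0$,

$$L(g_{f,h})\le\int\varphi\,(TM_0T^\top):dD^2f+o(1). \tag{17}$$

The integral is continuous in $f$. By compactness it suffices to consider a sequence $h\to0$ with $f_h\to f$. Put $H=T^\top(\int\varphi\,dD^2f)T$. Let $g_h$ be $g_{f_h,h}$ minus a supporting affine function at $0$. For $v,w\in\Lambda$, shift the summation index so that differences fall on $\varphi$. The resulting Riemann sums give

$$g_h(x+v+w)-g_h(x+v)-g_h(x+w)+g_h(x)\to v^\top Hw. \tag{18}$$

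In particular $g_h(v)+g_h(-v)$ is bounded for each $v\in\Lambda$. The $g_h$ are convex and nonnegative, so a subsequence converges locally uniformly to a convex function $g$.

Put $\psi(x)=g(x)-x^\top Hx/2$. By (18), $\psi_v=\psi(\cdot+v)-\psi$ is periodic. For every integer $j$, the convex function $g(\cdot+jv)$ therefore differs from $g+j\psi_v$ by an affine function. Letting $j\to\pm\infty$ shows that $\psi_v$ is affine, hence constant. This constant is additive in $v$. Thus $g$ belongs to $\mathcal G_\Lambda(H)$ up to a linear function, and $L(g)\le M_0:H$ by (14). This proves (17).

*Step 3: smooth densities.* Let $p\ge0$ be smooth and supported in the interior of $\Omega$. Lemma 3 provides a continuous positive definite field $M$ on $\Omega$ such that

$$U:=\sup_{f\in\mathcal F}\int pM:dD^2f,\quad V:=\int_\Omega(\det M)^{-1/2}dx\quad\text{satisfy}\quad \frac{UV^{2/d}}d\le(\Phi(\mathcal F,p)+\eta)^{1+2/d}. \tag{19}$$

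Take a smooth partition of unity subordinate to slight enlargements of the cubes of a fine grid. It gives a finite decomposition $p=\sum_j\varphi_j$ with $\varphi_j\ge0$, and values $M_j$ of the field, such that

$$\sum_j\varphi_jM_j\le(1+\eta)pM,\qquad \sum_j|\operatorname{supp}\varphi_j|(\det M_j)^{-1/2}\le(1+\eta)V.$$

Choose $T_j$ with $T_jM_0T_j^\top=M_j$, and use the measures (16) for all pairs $(\varphi_j,T_j)$. By (15), the number of nonzero measures is at most

$$h^{-d}(1+\eta+o(1))\big((\kappa_d+\eta)/d\big)^{d/2}V.$$

By (17), their loss is at most $h^2((1+\eta)U+o(1))$ for all $f\in\mathcal F$. Their sum converges to $p\mathcal L$ in total variation. By Lemma 2, the uncovered mass can be split into $o(h^{-d})$ parts with loss $o(h^2)$. Apply Lemma 1, choose $h$ according to $n$, and let $\eta\to0$. By (19), this gives the upper bound in (4) for $p\mathcal L$.

*Step 4: general distributions.* Let $\tilde p$ be a smooth approximation of $p$ as in Step 3, and let $m=\lceil\theta n\rceil$. Partition a null set carrying the singular part of $P$ separately. Lemmas 1 and 2 give

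$$\Delta_{n+2m}(\mathcal F,P)\le D_n(\mathcal F,\tilde p\mathcal L)+\big(C\|p-\tilde p\|_1+o(1)\big)m^{-2/d}. \tag{20}$$

Let $n\to\infty$, then $\tilde p\to p$ in $L^1$, and then $\theta\to0$. Since $\Phi(\mathcal F,\cdot)$ is continuous (Lemma 3), (4) follows.

*Step 5: a known information function.* For (5), take $\Lambda=\mathbb Z^d$ and a partition of the unit cube with $N^{2/d}L(\|x\|^2/2)\le C_{\mathcal L}(d)/2+\eta$. Replace $L$ by

$$\bar L(g)=\int_{[0,1]^d}L(g(\cdot+t))\,dt.$$

Periodic functions contribute nothing to $\bar L$. So $\bar L(g)=M_0:H$ on $\mathcal G_\Lambda(H)$, where now $M_0$ is defined by $M_0:H=L(x^\top Hx/2)$. Steps 2 and 3 then bound the average loss over the shifts $t$ of the pattern, with $C_{\mathcal L}(d)/2$ in place of $\kappa_d$. For each $f$, some shift is at least as good as the average. The error in total variation tends to zero uniformly in $t$, and (20) holds uniformly for the classes $\{f\}$, $f\in\mathcal F$. This proves (5). □

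## 4 Lipschitz classes and statistical experiments

For a convex body $K\subset\mathbb R^d$, let $\mathcal F_K$ be the class of convex functions on $\mathbb R^d$ whose subgradients lie in $K$.

**THEOREM 3.** *If $\int\|x\|^{1+\eta}dP<\infty$ for some $\eta>0$, then*

$$\lim_{n\to\infty}n^{2/d}\Delta_n(\mathcal F_K,P)=\kappa_d\,|K|^{1/d}\Big(\int p^{d/(d+1)}dx\Big)^{1+1/d}<\infty. \tag{21}$$

PROOF. Affine functions have no loss, so we may assume that $0$ is an interior point of $K$. First let $P$ have compact support. Up to constants, $\mathcal F_K$ has the same restrictions to $\Omega$ as the class generated by the single payoff set $\{\langle y,\cdot\rangle+t:\ y\in K,\ |t|\le R\}$, with $R$ large. Thus Theorem 2 applies. For $f\in\mathcal F_K$,

$$\int\det f''\,dx\le|K|. \tag{22}$$

This follows from the area formula if $f$ is smooth, and by mollification and Fatou's lemma in general. Put $Z=\int p^{d/(d+1)}dx$. Hölder's inequality gives

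$$\Phi(f,p)\le|K|^{1/(d+2)}Z^{(d+1)/(d+2)}.$$

If $Z>0$, Brenier's theorem [4] provides $f\in\mathcal F_K$ whose gradient carries the density $p^{d/(d+1)}/Z$ to the uniform distribution on $K$. By McCann's change of variables theorem [17], it solves the Monge–Ampère equation

$$\det f''=|K|Z^{-1}p^{d/(d+1)}\quad\text{a.e. on }\{p>0\}. \tag{23}$$

This function attains the bound, and (21) follows for compact support.

In general, restriction to large balls gives the lower bound. Let $P_j$ be the restriction of $P$ to $\{2^{j-1}<\|x\|\le2^j\}$, and put $b_j=(2^j|P_j|)^{d/(d+2)}$. The moment condition makes $(b_j)_{j\ge1}$ summable, and it gives $Z<\infty$ by Hölder's inequality. Lemma 2 yields

$$\Delta_k(\mathcal F_K,P_j)\le Cb_j^{1+2/d}k^{-2/d}.$$

Fix $j_0$ and put $\beta=\sum_{j>j_0}b_j$. For $j>j_0$, use $\lfloor nb_j\rfloor$ cells on the $j$-th shell if $nb_j\ge1$. Merge the other shells with $j>j_0$ into one cell. Its loss is at most $C$ times the sum of their values $b_j^{1+2/d}$, hence at most $C\beta n^{-2/d}$. So the whole tail needs at most $\beta n+1$ cells and has loss at most $C\beta n^{-2/d}$. Use the remaining cells on the ball of radius $2^{j_0}$, and let $j_0\to\infty$. □

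Now let $(P_0,\dots,P_d)$ be an experiment on a standard Borel space. The deficiency of a statistic $T$ is

$$\delta(T)=\inf_V\max_\theta\|P_\theta-VP_\theta^T\|_1.$$

Here $P_\theta^T$ is the law of $T$, and $V$ runs through the Markov kernels back to the sample space. Let $\delta_n$ be the infimum of $\delta(T)$ over statistics with at most $n$ values.

Put $\mu=(P_0+\dots+P_d)/(d+1)$. Let $P$ be the law under $\mu$ of the likelihood vector $\xi=(dP_\theta/d\mu)_{\theta=1}^d$, and write $x_0=d+1-x_1-\dots-x_d$. Let $\mathcal F^*$ be generated by the payoff sets

$$K_\pi=\Big\{\sum_{\theta=0}^dc_\theta x_\theta:\ |c_\theta|\le\pi_\theta\Big\},$$

where $\pi$ runs through the priors on $\{0,\dots,d\}$.

**COROLLARY 1.** *For every such experiment, $n^{2/d}\delta_n\to\kappa_d\Phi(\mathcal F^*,p)^{1+2/d}$. The limit is positive if and only if $P$ is not singular.*

PROOF. $P$ is carried by a compact simplex, and the sets $K_\pi$ satisfy Assumption A. By Le Cam's randomization criterion [14], [23], $\delta(T)$ is the largest decrease of the Bayes payoff, over all priors and finite decision problems with payoffs in $[-1,1]$. That is,

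$$\delta(T)=\sup_{f\in\mathcal F^*}\int\big(f(\xi)-f(\mathbb E_\mu(\xi\mid T))\big)d\mu.$$

Every statistic induces a splitting of $P$, and every partition of $\mathbb R^d$ induces a statistic. By Lemma 1,

$$\Delta_n(\mathcal F^*,p\mathcal L)\le D_n(\mathcal F^*,P)\le\delta_n\le\Delta_n(\mathcal F^*,P).$$

Apply Theorem 2, which holds for finite measures by homogeneity, to both ends. □

## 5 The limit distribution of minimax prototypes

**THEOREM 4.** *Let the assumptions of Theorem 2 hold, and let $P$ not be singular. Let $\mathcal B_n$ have at most $n$ cells, and suppose that*

$$\sup_{f\in\mathcal F}\Delta(f,\mathcal B_n,P)\big/\Delta_n(\mathcal F,P)\to1.$$

*Then the uniform distributions on the prototypes of $\mathcal B_n$, counted with multiplicity, converge weakly to the distribution with density*

$$(\det f_*'')^{1/(d+2)}\,p^{d/(d+2)}\big/\Phi(\mathcal F,p), \tag{24}$$

*where $f_*$ is any maximizer of $\Phi(\cdot,p)$ on $\mathcal F$. For the class $\mathcal F_K$, this density is proportional to $p^{d/(d+1)}$.*

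PROOF. Let $Q$ be a weak accumulation point of the measures $Q_n$ of Proposition 1. By Theorem 2, both inequalities in (8) are equalities for $f=f_*$. Equality in Hölder's inequality, together with $\int q\,dx\le1$, forces $q$ to be (24). Since $|Q|\le1$, there is no singular part. Thus $Q_n$ converges to the stated distribution, and $|Q_n|\to1$. The last assertion follows from (23). □

## 6 Auxiliary results

All measures in this section are finite and compactly supported.

**LEMMA 1.** *Let $\mathcal F$ be any class of finite convex functions.*

1. *If $\mu\le\sum_{i\le n}\nu_i$, then $\mu$ has a splitting into $n$ parts whose loss is at most $\sum_i J(f,\nu_i)$ for every convex $f$. In particular $D_n$ is monotone in $\mu$, and $D_{n+m}(\mathcal F,\mu+\mu')\le D_n(\mathcal F,\mu)+D_m(\mathcal F,\mu')$.*
2. *$\Delta_{(d+2)n}(\mathcal F,\mu)\le D_n(\mathcal F,\mu)\le\Delta_n(\mathcal F,\mu)$. If $\mu$ has no atoms, then $D_n=\Delta_n$.*
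3. *$D_n(\mathcal F,\cdot)$ is weakly lower semicontinuous on the measures carried by a fixed compact set.*

PROOF. 1. By (2), $J$ is monotone in the measure. Multiply each $\nu_i$ by $d\mu/d\sum_j\nu_j$.

2. Write a splitting as $\nu_i=g_i\mu$. The vectors $g\ge0$ with $\sum_i g_i=1$ and prescribed integrals $\int g_i(x)(1,x)\,d\mu$ form a convex weak* compact set. All of them have the same loss. Let $g$ be an extreme point, and let $S=\{\max_i g_i<1\}$.

Suppose that $S$ contains $(d+1)n+1$ disjoint sets of positive measure. Shrink each so that two fixed coordinates of $g$ are bounded away from zero on it. On each set, transfer a small constant between these coordinates. There are only $(d+1)n$ linear constraints, so a nonzero perturbation of this kind is admissible with both signs. This contradicts extremality.

Hence $S$ consists, up to a null set, of at most $(d+1)n$ atoms. Make each of them a separate cell. By monotonicity, the loss does not increase.

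3. Along a subsequence the $n$ parts converge weakly, and $J(f,\cdot)$ is weakly continuous. □

Let $\mathcal F_1$ be the class of $1$-Lipschitz convex functions with $f(0)=0$. The next lemma disposes of remainders which are small or singular. Its proof is given last.

**LEMMA 2.** *If $\mu$ is carried by a ball of radius $R$, then $\Delta_n(\mathcal F_1,\mu)\le CR|\mu|n^{-2/d}$, where $C$ depends only on $d$. If $\mu$ is also singular, then $\Delta_n(\mathcal F_1,\mu)=o(n^{-2/d})$.*

**LEMMA 3.** *Let $\mathcal F$ satisfy Assumption A. On the nonnegative functions in $L^1(\Omega)$, $\Phi(\mathcal F,\cdot)$ is finite and continuous, and the supremum which defines it is attained. If $p$ is smooth and supported in the interior of $\Omega$, then for every $\eta>0$ some continuous positive definite field $M$ satisfies (19).*

PROOF. Let $p$ be smooth, and put

$$\Psi(f,M)=\int pM:dD^2f+2\int_\Omega(\det M)^{-1/2}dx.$$

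For a single matrix $H\ge0$, the inequality of arithmetic and geometric means gives

$$\inf_{M>0}\big(pM:H+2(\det M)^{-1/2}\big)=(d+2)(p^d\det H)^{1/(d+2)}.$$

It follows that the infimum over continuous fields is

$$\inf_M\Psi(f,M)=(d+2)\Phi(f,p). \tag{25}$$

Indeed, "$\ge$" is immediate. For the converse, choose a Borel field which nearly minimizes pointwise subject to $I/t\le M\le tI$. Put $M=I/t$ on a null set carrying the singular part of $D^2f$. Approximate this field, almost everywhere for $\mathcal L+\operatorname{tr}D^2f$, by continuous fields with the same bounds. Then let $t\to\infty$ and use dominated convergence.

$\Psi$ is continuous and affine in $f$ on the compact convex set $\mathcal F$, and it is convex in $M$. The minimax theorem [7] gives a field with $U+2V\le(d+2)(\Phi(\mathcal F,p)+\eta)$. Since $U+2V\ge(d+2)((U/d)^dV^2)^{1/(d+2)}$, we obtain (19).

By (25), $\Phi(\cdot,p)$ is upper semicontinuous for smooth $p$. Hölder's inequality and (22) give

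$$|\Phi(f,p)-\Phi(f,\tilde p)|\le C\|p-\tilde p\|_1^{d/(d+2)}$$

uniformly on $\mathcal F$. So upper semicontinuity holds for every $p$, and the other assertions follow. □

The next lemma localizes the bounds of Dudley [6] by means of Minty's parametrization [18].

**LEMMA 4.** *Let $E$ be a nonempty compact subset of the closed unit ball. There are $a,\rho>0$ and $\delta_0\in(0,1]$ such that, for $0<\delta\le\delta_0$:*

(i) *For each $f\in\mathcal F_1$, $E$ can be partitioned into at most $a\delta^{-d/2}$ Borel sets of diameter at most $\rho$, on each of which $f$ exceeds some affine minorant by at most $\delta$.*

(ii) *$\mathcal F_1$ contains a $\delta$-net with at most $\exp(a\delta^{-d/2})$ elements for the supremum norm on $E^\rho=\{\operatorname{dist}(\cdot,E)\le\rho\}$.*

*If $|E|=0$, then $a$ can be chosen arbitrarily small.*

PROOF. A *patch* of weight $r^d$ is a set $\{(x,y):Ax+A^{-1}y\in B(z_0,r)\}$, where $A$ is positive definite and the ball is open. Given a patch, put

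$$u_f(z)=\max_x\big(\langle z,Ax\rangle-\|Ax\|^2/2-f(x)\big).$$

The maximizer $x=x(z)$ is characterized by $z=Ax+A^{-1}y$ with $y\in\partial f(x)$. The gradient $u_f'(z)=Ax(z)$ is $1$-Lipschitz. For two such triples $(x,y,z)$ and $(\tilde x,\tilde y,\tilde z)$, and any $g\in\mathcal F_1$,

$$f(x)-f(\tilde x)-\langle\tilde y,x-\tilde x\rangle\le\langle y-\tilde y,x-\tilde x\rangle\le\tfrac14\|z-\tilde z\|^2, \tag{26}$$

$$f(x)-g(x)\le u_g(z)-u_f(z). \tag{27}$$

Suppose that $\mathcal F_1$ is a finite union of subclasses with the following property. For each subclass, finitely many patches of total weight at most $b$ cover the graphs of $\partial f$ over $E^\rho$, for all its members $f$. Then the assertions hold with $a=Cb$.

For (i), use (26) and a $\sqrt\delta$-net in each ball $B(z_0,r)$. The resulting sets have diameter $O(\sqrt\delta)$. For (ii), use the theorem of Kolmogorov and Tikhomirov [13]. For small $\delta$, it divides the functions on $B(z_0,r)$ with $1$-Lipschitz gradient, and with bounded value and gradient at $z_0$, into at most $\exp(Cr^d\delta^{-d/2})$ sets of uniform diameter at most $\delta$. Apply this to $u_f$ on each patch, and use (27) in both directions. The number of subclasses is absorbed when $\delta$ is small.

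The single patch with $A=I$, $z_0=0$, $r=4$ always suffices, with $\rho=1$.

Now let $|E|=0$. Fix $f$, and parametrize its graph by $z=x+y$. The Lipschitz map $x(z)$ sends the compact set $Z=\{z:x(z)\in E\}$ into a null set. By the area formula, its derivative $R$ is singular at almost every $z\in Z$. It is also symmetric. At such a point choose a unit vector $e$ with $Re=0$. For $s\ge1$, let $A$ multiply $e$ by $s$ and fix $e^\perp$. The map $\zeta\mapsto Ax(\zeta)+A^{-1}y(\zeta)$ has at $z$ the derivative

$$AR+A^{-1}(I-R)=A^{-1}.$$

For small $r$, the image of $B(z,r)$ is therefore covered by $Cs^{d-1}$ balls of radius $r/s$. The corresponding patches have total weight at most $Cr^d/s$.

By Vitali's theorem, disjoint balls $B(z,r)\subset B(0,3)$ of this kind cover almost all of $Z$. The remaining null set is covered by patches with $A=I$ and total weight at most $1/s$. By compactness, finitely many patches of total weight at most $C/s$ cover the graph of $\partial f$ over $E$.

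Patches are open, and the relation $y\in\partial g(x)$ is closed in $(g,x,y)$. So the same patches serve over $E^\rho$ for all $g$ near $f$, if $\rho$ is small. Since $\mathcal F_1$ is compact, we may take $b=C/s$. □

PROOF of LEMMA 2. By scaling and Lemma 1, it suffices to estimate $D_n(\mathcal F_1,P)$ for distributions $P$ on a compact subset $E$ of the closed unit ball. We need a bound $Cn^{-2/d}$, uniform in $P$, when $E$ is the ball, and a bound $o(n^{-2/d})$ when $|E|=0$. The general singular case then follows, because a singular measure is carried by a compact null set up to arbitrarily small mass.

*The case $d=1$.* Cover $E$ by $k_0$ disjoint open intervals of total length $b$. By Lemma 1, we may assume that $P$ has a density and is carried by these intervals. Cut them into at most $2k+k_0$ intervals of length at most $b/k$ and mass at most $1/k$. For smooth $f$, the loss on such an interval $B$ is at most $bk^{-2}\int_Bf''$. The total loss is at most $2bk^{-2}$, and this extends to all $f\in\mathcal F_1$. If $|E|=0$, then $b$ can be arbitrarily small.

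*The case $d=2$.* We use a covering argument of the type introduced by Rozenblum [22]. Suppose that $M$ is a continuous positive definite field on an open set $O\supset E$, with $\det M\ge1$ and $\int_OM:f''\,dx\le b$ for all smooth $f\in\mathcal F_1$. We show that

$$D_{Ck+k_0}(\mathcal F_1,P)\le Cb/k, \tag{28}$$

with $C$ absolute and $k_0$ independent of $P$ and $k$.

Again we may assume that $P$ has a density and is carried by a fixed compact neighborhood of $E$ in $O$. Cover this neighborhood by squares $G_j$ of a fine grid. Choose the grid so that the concentric triples $3G_j$ lie in $O$ and $M\ge M_j/2$ on $3G_j$, where $M_j$ is the value at the center.

Fix $r_j>0$ so that the parallelograms $x+rM_j^{1/2}[-1,1]^2$, with $x\in G_j$ and $r\le r_j$, lie in $3G_j$. For each $x$, choose $r$ so that the parallelogram has $P_{|G_j}$-mass $1/k$. If this is impossible, take $r=r_j$. Besicovitch's theorem selects a cover of $G_j$ whose overlap is bounded by an absolute constant. Altogether there are at most $Ck+k_0$ parallelograms.

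On each of them, say $B$, the planar embedding $W^{2,1}\subset L^\infty$, Poincaré's inequality and convexity give

$$\inf_{\ell\text{ affine}}\ \sup_B|f-\ell|\le C(\det M_j)^{-1/2}\int_BM_j:f''\,dx.$$

Make the cover of each $G_j$ disjoint and sum the losses. This proves (28).

For the ball, take $M=I$, $O=B(0,2)$ and $b=4\pi$. Now let $|E|=0$ and $s>0$. Choose a smooth positive function $\chi$ on $\bar B(0,2)$ with integral $\pi$ and with $\chi>s^2$ on $E$. By Caffarelli's interior regularity theory [5], the Brenier potential $u$ which carries $\chi\mathcal L$ to Lebesgue measure on the unit disc is $C^2$ in $B(0,2)$, and $\det u''=\chi$. Put $M=s^{-1}\operatorname{cof}u''$ on $O=B(0,2)\cap\{\chi>s^2\}$. Then $\det M\ge1$, and

$$\int_OM:f''\,dx\le s^{-1}\int_{B(0,2)}\det(u''+f'')\,dx\le4\pi/s.$$

So $b$ can be arbitrarily small.

*The case $d\ge3$.* Take $a,\rho,\delta_0$ from Lemma 4. Let $\varepsilon\le\delta_0^3$ and $k=a\varepsilon^{-d/2}$. By (i), $a\delta^{-d/2}\ge1$ for $\delta\le\delta_0$. Let $\mathcal N$ be the set of distributions $\nu\le8kP$ with mean in $E^\rho$. On $\mathcal N$,

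$$0\le J(f,\nu)\le1,\qquad |J(f,\nu)-J(g,\nu)|\le2\sup_{E^\rho}|f-g|.$$

Let $\Pi$ be the convex set of finitely supported distributions $\pi$ on $\mathcal N$ with $\int\nu\,d\pi\le\frac87P$. For each $f\in\mathcal F_1$, some $\pi\in\Pi$ has $\int J(f,\nu)\,d\pi\le\varepsilon$. To see this, take the partition in (i) and discard the cells of mass below $1/(8k)$. Choose among the conditional distributions on the other cells in proportion to their masses.

$J$ is linear in $f$, and $\mathcal F_1$ is convex. The separation theorem therefore gives one $\pi\in\Pi$ with $\int J(f,\nu)\,d\pi\le2\varepsilon$ for all $f$ in a finite $\varepsilon$-net. Thus

$$\int J(f,\nu)\,d\pi\le4\varepsilon\quad\text{for all }f\in\mathcal F_1. \tag{29}$$

Draw $\nu_1,\dots,\nu_m$ independently from $\pi$, with $m=\lceil200k\rceil$. The density of $m^{-1}\sum_i\nu_i$ with respect to $P$ has integrated variance at most $8k/m$. Hence

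$$\mathbb E\,\Big|\Big(P-\frac1m\sum_i\nu_i\Big)_+\Big|\le\frac17+\frac12\sqrt{8k/m}<\frac14. \tag{30}$$

We bound the loss by chaining. Let $\varepsilon_j=2^j\varepsilon$, and let $l$ be the largest index with $\varepsilon_l\le\delta_0$. For $0\le j\le l$, let $f^j$ approximate $f$ in the $\varepsilon_j$-net of (ii). The variables $J(f^j,\nu)-J(f^{j+1},\nu)$ are bounded by $6\varepsilon_j$ in absolute value. By (29) and $J\ge0$, their second moments are at most $48\varepsilon_j\varepsilon$. As $f$ varies, there are at most $\exp(2k2^{-jd/2})$ of them. By Bernstein's inequality, the expected maximal deviation of their sample means from their expectations is at most

$$C\Big(\sqrt{\varepsilon_j\varepsilon\,2^{-jd/2}}+\varepsilon_j2^{-jd/2}\Big)\le C\varepsilon\,2^{-j/4}.$$

For the variables $J(f^l,\nu)$, the same argument gives $C(\varepsilon+2^{-ld/2})$. This is at most $C\varepsilon$, since $\varepsilon\le\delta_0^3$. Summation yields

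$$\mathbb E\sup_{f\in\mathcal F_1}\frac1m\sum_iJ(f,\nu_i)\le C\varepsilon. \tag{31}$$

By (30), (31), Markov's inequality and Lemma 1, some measure $P'\le P$ of mass at least $1/2$ has $D_m(\mathcal F_1,P')\le C\varepsilon$.

Repeat the construction on the normalized remainder, using $(3/2)^j\varepsilon$ in place of $\varepsilon$ at stage $j$. The remainder before this stage has mass at most $2^{-j}$. Stop when $(3/2)^j\varepsilon>\delta_0^3$, and use what is left as one part. If $\varepsilon\le\delta_0^9$, its mass is at most $(\varepsilon/\delta_0^3)^{3/2}\le\varepsilon$.

In total we have used at most $Ca\varepsilon^{-d/2}$ parts. The loss is at most $\varepsilon+C\varepsilon\sum_j(3/4)^j$. Hence $D_n(\mathcal F_1,P)\le C(a/n)^{2/d}$ for large $n$, uniformly in $P$ on $E$, with $C$ depending only on $d$. Both assertions now follow from Lemma 4. □
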